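# A Short Proof and the Optimal Threshold for Robust Classification with Stable Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Amini, Takáč, and Motee gave a threshold on input perturbations below which a stable recurrent neural network (RNN) with $m$ classes should keep its prediction. We give a short proof of a guarantee of this form by averaging two beliefs and swapping two logits. It needs no Lipschitz estimate for softmax and works in every permutation-invariant norm. The published theorem follows for $m\le4$. For every $m\ge5$, that theorem is false as stated, and we give an explicit counterexample. Our threshold is the best possible in terms of the same quantities, for every $m$.

## I. Introduction

A robot that identifies its surroundings from a stream of partial images has to tolerate noise, drift, and lens distortion. Liu, Amini, Takáč, and Motee [1] study this task for contractive RNNs. Their main result [1, Thm. 2] certifies the label $k$ for an input perturbation of size $\delta$ whenever

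$$L\delta<\sqrt m\,\varepsilon_k. \tag{1}$$

Here $L$ bounds the gain from inputs to logits, and $\varepsilon_k$ is the distance from the nominal belief vectors to the Voronoi cells of the other classes. We ask three questions: (i) How much of the proof is needed? (ii) When is (1) valid? (iii) What is the largest valid threshold?

The argument in [1] carries the error through the recurrence, the output layer, and softmax, and then applies a distance criterion for Voronoi cells. It takes softmax to be $1/\sqrt m$-Lipschitz. The correct constant is $1/2$: see Alghamdi et al. [2] for the Euclidean bound, and Nair [3] for the bound and its tightness in all $\ell_r$ norms. Inserting this constant in [1] gives the condition $L\delta<2\varepsilon_k$. This is the simplest correct proof that we know from earlier work. Written out for $\ell_r$ norms, it needs the softmax Jacobian, two operator norm estimates, interpolation between them, and the mean value inequality, in addition to the Voronoi criterion. It also leaves open whether (1) itself is true for $m\ge5$.

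We stop propagating the error at the logits. This idea comes from the margin certificates of Hein and Andriushchenko [4] and of Tsuzuku, Sato, and Sugiyama [5, Prop. 1]; see [6, Prop. B.1] for $\ell_r$ norms. The estimate for the recurrence is the standard contraction bound used in [1] and by Miller and Hardt [7]. What we add is a direct and sharp conversion of $\varepsilon_k$ into a logit margin, using the familiar expression of the logistic function through $\tanh$.

*Contributions:* Lemma 1 and Theorem 1 form a complete proof of the robustness guarantee, with no Jacobian, interpolation, or Voronoi criterion. The threshold obtained is at least $2\varepsilon_k$. We do not prove (1) for all $m$, because it is false for $m\ge5$. Theorem 2 shows that our result implies (1) for every pair $(m,\varepsilon_k)$ for which (1) is a valid guarantee.

Notation and the model are fixed in §II and §III. The proof occupies §IV and §V, and §VI gives the counterexample and optimality. The Appendix corrects the auxiliary estimate [1, Thm. 1], which our proof does not use.

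## II. Mathematical Notations

Let $m\ge2$, let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m$, and let $\mathcal P_m$ be the probability simplex. The input space $\mathbb R^a$ and the state space $\mathbb R^b$ carry arbitrary norms, and matrices carry the induced norms. For a sequence, $\|x\|_{\ell_\infty}=\max_{1\le t\le T}\|x(t)\|$.

The norm on $\mathbb R^m$ is left unspecified in [1]. We allow any norm that is invariant under permutations of the coordinates, and set

$$\nu=\|e_1-e_2\|.$$

This covers every $\ell_r$ norm, $1\le r\le\infty$, with $\nu=2^{1/r}$. Norms without this symmetry are treated in §VI-C.

## III. Problem Statement

The classifier of [1] maps a sequence $x=(x(1),\dots,x(T))$ to states, logits, and beliefs by

$$
\begin{aligned}
h(t;x)&=F\big(h(t-1;x),x(t)\big),\qquad h(0;x)=0,\\
q(T;x)&=W_c\,h(T;x)+b_c,\\
p(T;x)&=\operatorname{Softmax}\big(q(T;x)\big),
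\end{aligned}
$$

where $\operatorname{Softmax}(q)_i=\exp(q_i)/\sum_l\exp(q_l)$. It assigns the label $k$ when $p(T;x)$ lies in the Voronoi cell

$$V_k=\{p\in\mathcal P_m : p_k>p_i\ \text{ for all } i\ne k\}.$$

Equivalently, the $k$th logit is strictly the largest.

Let $\mathcal X_k^*$ be the finite, nonempty set of *nominal* sequences, that is, the training sequences of class $k$ that receive the label $k$. The *objective* is to find how far a sequence $\tilde x$ may lie from a nominal sequence and still be certain to receive this label. The source of the perturbation plays no role.

## IV. Stable Networks and an Error Estimate for the Logits

We use the same two hypotheses on the recurrence as [1].

**Definition 1.** The RNN is *stable*, with constants $\lambda\in(0,1)$ and $\kappa>0$, if for all states $h,h'$ and inputs $u,u'$,

$$\|F(h,u)-F(h',u)\|\le\lambda\|h-h'\|,\qquad \|F(h,u)-F(h,u')\|\le\kappa\|u-u'\|.$$

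Its *gain* is $L=\kappa\|W_c\|/(1-\lambda)$.

The constant $\eta$ of [1] equals $L/\sqrt m$. Thus the condition $\|x-\tilde x\|_{\ell_\infty}<\varepsilon_k\eta^{-1}$ stated there is (1).

**Lemma 1.** *For a stable RNN and any sequences $x,\tilde x$,*

$$\|q(T;x)-q(T;\tilde x)\|\le L\,\|x-\tilde x\|_{\ell_\infty}.$$

*Proof.* Put $\delta=\|x-\tilde x\|_{\ell_\infty}$ and $\rho=\kappa\delta/(1-\lambda)$. The two states agree at time $0$. If they are within $\rho$ at some time, then by the triangle inequality they are within $\lambda\rho+\kappa\delta=\rho$ at the next. Hence they are within $\rho$ at time $T$, and the logits are within $\|W_c\|\rho=L\delta$. ∎

This is the only property of the recurrence that the main theorem uses.

## V. Classification Margin and the Robustness Condition

The confidence of the nominal predictions is measured as in [1].

**Definition 2.** The *robustness radius* of class $k$ is

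$$\varepsilon_k=\min_{x\in\mathcal X_k^*,\ j\ne k}\ \inf_{p'\in V_j}\|p(T;x)-p'\|.$$

For $0\le\varepsilon<\nu/2$, define the threshold

$$R(\varepsilon)=\nu\operatorname{artanh}(2\varepsilon/\nu)\ \ge\ 2\varepsilon .$$

**Theorem 1.** *Let the RNN be stable. Then $\varepsilon_k<\nu/2$, and a sequence $\tilde x$ receives the label $k$ whenever some $x\in\mathcal X_k^*$ satisfies*

$$L\,\|x-\tilde x\|_{\ell_\infty}<R(\varepsilon_k). \tag{2}$$

*Proof.* Let $q$ and $p$ be the logits and beliefs of a nominal sequence $x$. Choose $j\ne k$ with $q_j$ largest, and put $g=q_k-q_j>0$.

*Average two beliefs.* Replace $p_k$ and $p_j$ by their mean to obtain $\bar p\in\mathcal P_m$. The $j$th entry of $\bar p$ is maximal, so $(1-s)\bar p+se_j\in V_j$ for $0<s\le1$. Letting $s\to0$ gives

$$\varepsilon_k\le\|p-\bar p\|=\frac\nu2\,(p_k-p_j). \tag{3}$$

Since $p_k+p_j\le1$ and $p_k/p_j=\exp(g)$,

$$\frac{2\varepsilon_k}{\nu}\le\frac{p_k-p_j}{p_k+p_j}=\tanh\frac g2 .$$

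Thus $\varepsilon_k<\nu/2$ and $R(\varepsilon_k)\le\nu g/2$.

*Swap two logits.* Fix $i\ne k$, and let $S$ exchange coordinates $i$ and $k$. Every $z\in\mathbb R^m$ satisfies $z-Sz=(z_k-z_i)(e_k-e_i)$, so

$$\nu\,|z_k-z_i|=\|z-Sz\|\le2\|z\|. \tag{4}$$

Take $z=q-\tilde q$, where $\tilde q=q(T;\tilde x)$. Lemma 1 and (2) give $\|z\|<\nu g/2$. Therefore $z_k-z_i<g\le q_k-q_i$, which says that $\tilde q_k>\tilde q_i$. ∎

Since $R(\varepsilon_k)\ge2\varepsilon_k$, Theorem 1 proves [1, Thm. 2] as stated for $m\le4$, and for all $m$ with $\sqrt m$ replaced by $2$. The perturbed belief vector is never estimated. The final inequality is strict, so ties need no separate treatment.

## VI. Case Study: Counterexample and Optimality

One family of linear networks shows the limits of any such guarantee. Fix $T\ge1$, $\lambda\in(0,1)$, and a positive probability vector $\pi$ with $\pi_1>\pi_2\ge\pi_i$ for $i\ge3$. Take $a=b=m$, use the same norm on all three spaces, and set

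$$F(h,u)=\lambda h+(1-\lambda)u,\qquad W_c=I,\qquad (b_c)_i=\log\pi_i. \tag{5}$$

This network is stable with $\kappa=1-\lambda$ and $L=1$. Let $\mathcal X_1^*$ consist of the zero sequence $x$, whose belief vector is $\pi$. Then

$$\varepsilon_1=\frac\nu2\,(\pi_1-\pi_2). \tag{6}$$

The upper bound is (3). For the lower bound, take $p'\in V_i$ with $i\ne1$. The vector $z=\pi-p'$ has $z_1-z_i>\pi_1-\pi_2$, and (4) applies.

Now use the constant perturbation $\tilde x(t)=\xi(e_2-e_1)$ with $\xi>0$. Its size is $\nu\xi$, and its terminal state is $(1-\lambda^T)\xi(e_2-e_1)$. The second logit increases, while those with index at least $3$ are unchanged. Hence $\tilde x$ receives the label $2$ as soon as

$$2(1-\lambda^T)\,\xi>\log(\pi_1/\pi_2). \tag{7}$$

### A. Failure of the Published Threshold for $m\ge5$

Take $\pi_1=0.54$ and $\pi_2=0.45$, and divide the remaining mass $0.01$ equally among the other classes. Let $\lambda=0.05$ and $\xi=0.1$. Since $5\cdot0.045^2=0.010125>0.1^2$, equation (6) gives

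$$L\|x-\tilde x\|_{\ell_\infty}=0.1\,\nu<0.045\sqrt m\,\nu=\sqrt m\,\varepsilon_1 .$$

So (1) holds. However, the left side of (7) is at least $0.19$, and

$$\exp(0.19)>1+0.19+\tfrac12(0.19)^2>1.2=\pi_1/\pi_2 .$$

The label therefore changes to $2$. This refutes [1, Thm. 2] for every $m\ge5$, every $T$, and every permutation-invariant norm. It also refutes [1, Thm. 1], because the belief vector moves by at least $\varepsilon_1>\eta\|x-\tilde x\|_{\ell_\infty}$.

### B. Optimality

The same family shows that the threshold in (2) cannot be increased at any positive robustness radius.

**Theorem 2.** *Let $m\ge2$, $T\ge1$, $0<\varepsilon<\nu/2$, and $\delta>R(\varepsilon)$. There is a stable RNN with $L=1$ and $\varepsilon_1=\varepsilon$ for which a perturbation of size $\delta$ changes the label of a nominal sequence from $1$ to $2$.*

*Proof.* Put $\gamma=2\varepsilon/\nu$ and $\xi=\delta/\nu$. In (5), take $\pi_1=(s+\gamma)/2$ and $\pi_2=(s-\gamma)/2$. If $m=2$, let $s=1$. Otherwise take $s<1$ with $1-s\le\pi_2$, and divide the mass $1-s$ equally among the other classes. By (6), $\varepsilon_1=\varepsilon$.

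As $\lambda\to0$ and $s\to1$, the left side of (7) tends to $2\delta/\nu$. The right side tends to

$$\log\frac{1+\gamma}{1-\gamma}=\frac{2R(\varepsilon)}{\nu}<\frac{2\delta}{\nu}.$$

Thus (7) holds for suitable $\lambda$ and $s$. ∎

By Theorems 1 and 2, condition (1) is valid for all stable RNNs with given $m$ and $\varepsilon_k$ if and only if $\sqrt m\,\varepsilon_k\le R(\varepsilon_k)$. Since $R(\varepsilon)/\varepsilon\to2$ as $\varepsilon\to0$, the largest constant that can replace $\sqrt m$ in (1) is $2$, for every $m$.

The MNIST study in [1] has $m=10$ and reports the threshold $0.0886$. Given the constants used there, Theorem 1 certifies at least $2/\sqrt{10}$ times this value, about $0.056$. It certifies the full value exactly when $\sqrt{10}\,\varepsilon_5\le R(\varepsilon_5)$. Our counterexample does not bear on the accuracies measured in that study.

### C. Norms without Symmetry

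For a general norm, (1) can fail even with two classes. In (5), take $\|z\|=\max\{|z_1|,|z_2|/10\}$, $\pi=(6/11,5/11)$, and $\lambda=0.05$. Then $\varepsilon_1=1/22$. The perturbation $\tilde x(t)=e_2/5$ has size $1/50<\varepsilon_1$. It raises the second logit by at least $0.19>\log1.2$, and so changes the label.

Our proof still gives a guarantee for any norm. Put $\nu=\max_{i\ne k}\|e_k-e_i\|$, and let $\mu$ be the least constant such that $|z_k-z_i|\le\mu\|z\|$ for all $z$ and all $i\ne k$. The equality in (3) becomes an upper bound, and the definition of $\mu$ replaces (4). The label is then preserved whenever

$$\mu L\,\|x-\tilde x\|_{\ell_\infty}<2\operatorname{artanh}(2\varepsilon_k/\nu).$$

## VII. Conclusion

Robust classification with a stable RNN follows from a one-step induction on the state error, an average of two beliefs, and a swap of two logits. For permutation-invariant norms, the resulting threshold is optimal for every number of classes. It implies the guarantee of [1] for exactly those pairs $(m,\varepsilon_k)$ for which that guarantee is true.

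## Appendix: The Error Estimate for Beliefs

The correct form of [1, Thm. 1], which implies the published form for $m\le4$, is

$$\|p(T;x)-p(T;\tilde x)\|\le\tfrac12L\,\|x-\tilde x\|_{\ell_\infty}.$$

For $\ell_r$ norms, this follows from Lemma 1 and the softmax bound of [3]. Here is a direct proof for all permutation-invariant norms.

The Jacobian of softmax at a point with image $p$ is $J=\operatorname{diag}(p)-pp^{\mathsf T}$. It is a weighted graph Laplacian, and we use the usual passage from a Laplacian to an averaging matrix. The symmetric matrix $D=I-4J$ has diagonal entries $(1-2p_i)^2$, off-diagonal entries $4p_ip_j$, and row sums $1$.

By Birkhoff's theorem [8], a nonnegative square matrix whose row and column sums are all $1$ is a convex combination of permutation matrices. Hence $\|D\|\le1$ and $\|J\|=\|I-D\|/4\le1/2$. Integrating along the segment between the two logit vectors and applying Lemma 1 gives the estimate. ∎

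## References

[1] G. Liu, A. Amini, M. Takáč, and N. Motee, "Robustness analysis of classification using recurrent neural networks with perturbed sequential input," arXiv:2203.05403, 2022.

[2] W. Alghamdi, H. Hsu, H. Jeong, H. Wang, P. W. Michalak, S. Asoodeh, and F. P. Calmon, "Beyond Adult and COMPAS: Fairness in multi-class prediction," arXiv:2206.07801, 2022, Appendix A.4.

[3] P. Nair, "Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms," arXiv:2510.23012, 2025.

[4] M. Hein and M. Andriushchenko, "Formal guarantees on the robustness of a classifier against adversarial manipulation," *Advances in Neural Information Processing Systems 30*, 2017.

[5] Y. Tsuzuku, I. Sato, and M. Sugiyama, "Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks," arXiv:1802.04034, 2018.

[6] B. Zhang, D. Jiang, D. He, and L. Wang, "Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective," arXiv:2210.01787, 2022.

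[7] J. Miller and M. Hardt, "Stable recurrent models," arXiv:1805.10369, 2018.

[8] G. Birkhoff, "Tres observaciones sobre el álgebra lineal," *Univ. Nac. Tucumán Rev. Ser. A*, vol. 5, pp. 147–151, 1946.
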